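Claude

*Autonomous unpublished manuscript*

Biological Sciences – Neuroscience / Physical Sciences – Applied Mathematics

# Optimal Discrimination Leaves a Pedestal in the Reconstruction Error of Poisson Population Codes

**Keywords:** Population Coding, Neurometric Function, Discrimination Error, Reconstruction Error, Cutoff Rate

## Abstract

In simulations with bell-shaped tuning, the area under the neurometric function and the mean squared reconstruction error favor almost the same population codes. We ask how well the code with the smallest such area can reconstruct the stimulus. We consider $N$ independent Poisson neurons, a uniformly distributed circular stimulus, a fixed decoding time, and firing rates between a positive baseline and a finite peak. Over all tuning functions in this range, the optimal distribution of rate patterns is unique, and its discrimination error is exponentially small in $N$. Yet its reconstruction error stays above a positive constant for all $N$, however the patterns are assigned to stimuli. Codes that only attain the optimal exponential rate of discrimination have a reconstruction exponent of at most $1/2$. Outside an explicit window of intermediate decoding times, we show that they are exponentially worse than the best codes for reconstruction. Finally, for the standard bell-shaped (powered cosine) tuning functions, the width that is optimal for discrimination reconstructs worse in large populations than any fixed width.

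## Introduction

An ideal observer can be asked to reconstruct a stimulus from a population response, or to decide between two given stimuli. The first task is scored by the minimum mean squared error (MMSE). The second is scored by the minimum discrimination error (MDE), whose graph against the stimulus difference is the neurometric function (1, 2). Berens et al. (1) proposed the area under this graph, the integrated MDE (IMDE), as an overall measure of coding quality.

Their study made two points. First, codes optimized for Fisher information, which can reconstruct poorly (3), also have a *pedestal*: a coarse discrimination error that does not fall as neurons are added. Second, for 100 bell-shaped neurons, the IMDE and the MMSE select very similar tuning widths. This suggests that optimizing discrimination is a safe replacement for optimizing Fisher information.

Here we apply to the IMDE the test that Berens et al. applied to Fisher information. We optimize it at each population size and examine the resulting codes in the other task. Do discrimination-optimal codes have a pedestal of their own?

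When the tuning functions are restricted only by their range, they do. We then show that weaker forms of the failure persist when discrimination is only approximately optimal, and when only the width of bell-shaped tuning functions is optimized.

## Results

Throughout, $\theta$ is uniform on the circle and the spike counts $r_1,\dots,r_N$ are independent Poisson variables with means $Tf_i(\theta)$. A *code* is any choice of measurable tuning functions with

$$0<\lambda_{\min}\le f_i\le\lambda_{\max}.$$

The bounds $\lambda_{\min}<\lambda_{\max}$ and the decoding time $T$ are fixed. We write $X=[x_-,x_+]=[T\lambda_{\min},T\lambda_{\max}]$. Positive constants $c,C$ may depend on $X$ but not on $N$ or on the code. All proofs are in the SI Text.

### The code with the smallest discrimination error

Each stimulus evokes a *pattern* of mean counts $\mathbf x(\theta)\in X^N$. Let $\mu$ be the distribution of this pattern. Since the IMDE averages over all pairs of stimuli, it depends on the code only through $\mu$. Its best value is governed by the cutoff rate (4) of one neuron,

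$$R=-\log\min_P\iint e^{-(\sqrt x-\sqrt y)^2/2}\,dP(x)\,dP(y)>0,\tag{1}$$

where $P$ ranges over probability measures on $X$.

**Theorem 1.** *For each $N$, the IMDE attains its minimum over all codes. All minimizers have the same pattern distribution, which is invariant under permutations of the neurons. Moreover,*

$$c\,\frac{e^{-NR}}{\sqrt N}\le\min\mathrm{IMDE}\le C\,\frac{e^{-NR}}{\sqrt N}.\tag{2}$$

### A pedestal in the reconstruction error

Theorem 1 fixes which patterns are used and how often. It leaves their assignment to stimuli free. A careless assignment obviously spoils reconstruction, but one might expect a good assignment to repair it. Our main result is that none does.

**Theorem 2.** *There is $c>0$ such that, for every $N$, every code minimizing the IMDE satisfies*

$$\mathrm{MMSE}\ge c.\tag{3}$$

*The same holds, with $c$ depending also on $\Gamma$, for every code whose pattern distribution is permutation invariant and whose IMDE is at most $\Gamma$ times the minimum.*

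Intuitively, the IMDE rewards spreading the patterns as evenly as possible. Two patterns drawn at random are then almost never confused. Accurate reconstruction needs something else, namely a gap between all patterns from one part of the circle and all patterns from the opposite part. The optimal distribution leaves no such gap.

### Codes that are nearly optimal for discrimination

Symmetry cannot be dropped from the second part of Theorem 2. A random codebook can come within a constant factor of the optimal IMDE while its MMSE tends to zero (SI Text). Nevertheless, near-optimal discrimination limits reconstruction for every code. Put

$$\Lambda=T\big(\sqrt{\lambda_{\max}}-\sqrt{\lambda_{\min}}\big)^2.$$

**Theorem 3.** *There is a constant $\kappa\le 1/2$, given in eq. (S2), such that every sequence of codes with $\mathrm{IMDE}\le e^{-NR+o(N)}$ satisfies*

$$\mathrm{MMSE}\ge e^{-N\kappa-o(N)}.\tag{4}$$

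*If $\Lambda\le4$, then also $\kappa\le R/2$. Other codes achieve $\mathrm{MMSE}\le Ce^{-2NR/3}$, and $\kappa<2R/3$ whenever $\Lambda\le4$ or $\Lambda\ge10$.*

In these two ranges, no sequence of codes attains the best exponent in both tasks. For the rates of 5 and 50 Hz used in (1), the ranges include $T\le171$ ms and $T\ge428$ ms. They therefore contain all four decoding times of its tuning width comparison.

### Optimal tuning function width

The codes above may have very irregular tuning functions. We now return to the family studied in (1),

$$f_i(\theta)=\lambda_{\min}+(\lambda_{\max}-\lambda_{\min})\Big(\tfrac12+\tfrac12\cos(\theta-\phi_i)\Big)^k,\qquad\phi_i=\frac{2\pi i}{N},\quad k\ge1.\tag{5}$$

With $\xi(t)=x_-+(x_+-x_-)e^{-t^2}$, define

$$G(s)=\int_{\mathbb R}\big[s\xi+(1-s)x_--\xi^sx_-^{1-s}\big]dt,\qquad\beta=\max_{1/2\le s\le1}\frac1s\Big(\frac{G(s)}{2G(1/2)}-1+s\Big).\tag{6}$$

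**Theorem 4.** *We have $\beta<1$. If $k$ in eq. (5) is chosen for each $N$ to minimize the IMDE, then $\mathrm{MMSE}\ge N^{-\beta-o(1)}$. For every fixed $k$, $\mathrm{MMSE}=O(1/N)$.*

Thus optimizing the width for discrimination eventually gives worse reconstruction than leaving it fixed. The exponent depends only on $\lambda_{\max}/\lambda_{\min}$. For 5 and 50 Hz, numerical quadrature gives $\beta\approx0.26$.

Intuitively, narrowing improves the IMDE until the coarse discrimination error reaches about $1/N$. A decoder, however, must reject almost $N$ distant alternatives at once.

## Discussion

Berens et al. (1) showed that optimizing a local measure can sacrifice coarse discrimination. Our results show a similar problem one level up: optimizing all pairwise comparisons can sacrifice the choice among many stimuli. This does not contradict their simulations at $N=100$, but the agreement found there does not extend to large Poisson populations.

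Several ingredients come from earlier work. The quantity $\mathrm{IMDE}/\pi$ is the expected fraction of stimuli with a higher likelihood than the true one, counting ties as one half. It is therefore a continuous form of guesswork, and the exponent in eq. (2) is the counterpart of Arıkan's link between guesswork and the cutoff rate (5). Theorem 2 needs the sharper order in eq. (2), together with control of the patterns of near-minimizers.

For *product* pattern distributions, an error floor follows from the tensorization of maximal correlation (6). The IMDE does not factor over neurons, so we cannot assume that its minimizer is a product. We bridge this gap using a theorem of Han and Niles-Weed (7) and reverse hypercontractivity (8).

The closest relative of Theorem 3 that we know is the result that capacity-achieving codes without feedback cannot protect even one bit with a positive exponent (9). Our constraint concerns pairwise errors and does not require the code to be decodable. The proof adapts the blowing-up method (10). The achievable exponent $2R/3$ comes from the standard scheme of quantization followed by channel coding (11).

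For bell-shaped tuning, Kim et al. (12) found that the width minimizing squared error scales as $\log N/N$. Theorem 4 concerns the width selected by discrimination, and its exponent comes from the classical analysis of orthogonal signals (4).

Our results have limits. The constant in Theorem 2 is not evaluated and may be small. Theorems 3 and 4 are asymptotic, and we do not claim that $\kappa$ is attained. Eq. (4) holds at every decoding time, but we have not proved $\kappa<2R/3$ for $4<\Lambda<10$. Correlated noise and reweighted versions of the IMDE are not treated.

## Materials and Methods

### Error measures

Let $p_x$ be the Poisson distribution with mean $x$, and $p_{\mathbf x}=\bigotimes_ip_{x_i}$. The overlap of two finite measures is $\Omega(\nu,\nu')=\sum_{\mathbf r}\min(\nu(\mathbf r),\nu'(\mathbf r))$. Following (1),

$$\mathrm{MDE}(\theta,\theta')=\tfrac12\Omega(p_{\mathbf x(\theta)},p_{\mathbf x(\theta')}),\qquad\mathrm{IMDE}=\Big\langle\int_0^\pi\mathrm{MDE}(\theta,\theta+\Delta)\,d\Delta\Big\rangle_\theta.$$

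Hence $\mathrm{IMDE}=\frac\pi2Q(\mu)$, where

$$Q(\mu)=\iint\Omega(p_{\mathbf x},p_{\mathbf x'})\,d\mu\,d\mu=\sum_{\mathbf r}Q_{\mathbf r},\qquad Q_{\mathbf r}=\int_0^\infty\mu\{\mathbf x:p_{\mathbf x}(\mathbf r)>t\}^2\,dt.\tag{7}$$

The MMSE is the least mean squared distance along the circle between $\theta$ and an estimate $\hat\theta(\mathbf r)$.

### Published results used in the proofs

**Permutation mixtures** (7, Theorem 1.2). If $\chi^2(q_i\|q_j)\le D$ for all $i,j\le N$, then $\Pi=\frac1{N!}\sum_\sigma\bigotimes_iq_{\sigma(i)}$ satisfies

$$1+\chi^2\Big(\Pi\,\Big\|\,\big(\tfrac1N\textstyle\sum_iq_i\big)^{\otimes N}\Big)\le(1+D)^{1+D}.\tag{8}$$

**Reverse hypercontractivity** (8, Corollary 1.11, combined with the reverse Hölder inequality). Let $\mathbf y\sim q^{\otimes N}$. Obtain $\mathbf y'$ by resampling each coordinate independently with probability $\varepsilon$. With $\eta=1-\sqrt{1-\varepsilon}$,

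$$\Pr(\mathbf y\in E_1,\mathbf y'\in E_2)\ge\big(q^{\otimes N}(E_1)\,q^{\otimes N}(E_2)\big)^{1/\eta}.\tag{9}$$

The statement for finite alphabets extends to countable ones by exhausting $E_1,E_2$ with finite sets.

**Concentration** (13). If two sets have Hamming distance greater than $\delta N$, then under any product probability one of them has measure at most $e^{-\delta^2N/2}$.

**Gärtner–Ellis theorem** (14). Suppose $n^{-1}\log\mathrm E\,e^{sW_n}\to\Phi(s)$ for all real $s$, with $\Phi$ differentiable and strictly convex. Then, for $s>0$,

$$\Pr(W_n>n\Phi'(s))=e^{-n(s\Phi'(s)-\Phi(s))+o(n)}.$$

# Supporting Information

## SI Text

We first prove an inequality that constrains the patterns of any code with a small IMDE. We then prove the four theorems in order.

### Preliminary remarks

**Two arcs.** Let $A_1,A_2$ be opposite half-open quarter circles, and put $\nu_j(\mathbf r)=\Pr(\theta\in A_j,\mathbf r)$. Any estimate is at least $\pi/4$ away from all of $A_1$ or from all of $A_2$. Therefore

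$$\mathrm{MMSE}\ge(\pi/4)^2\,\Omega(\nu_1,\nu_2).\tag{S1}$$

**One neuron.** Let $\psi_x=\sqrt{p_x}\in\ell^2(\mathbb N_0)$, so that

$$K(x,y):=\langle\psi_x,\psi_y\rangle=e^{-(\sqrt x-\sqrt y)^2/2}.$$

Fix a minimizer $P$ in eq. (1) and set

$$a=\int\psi_x\,dP(x),\qquad b=\|a\|^2=e^{-R},\qquad u(x)=\frac{\langle\psi_x,a\rangle}{b}-1.$$

Varying $P$ towards a point mass shows that $u\ge0$ on $X$. Also $\int u\,dP=0$. For a function $g$ on $X$, write

$$\bar g=\int g\,dP,\qquad S_g(\mathbf x)=\sum_{i=1}^N\big(g(x_i)-\bar g\big).$$

In particular, $S_u\ge0$. Define

$$V_x(r)=\frac{a(r)\psi_x(r)}{\langle a,\psi_x\rangle},\qquad m(x)=\sum_rV_x(r)\log\frac{\psi_x(r)}{a(r)},\qquad\kappa=R-\bar m.\tag{S2}$$

Since $x_->0$, we have $|\log(\psi_x(r)/a(r))|\le C(1+r)$ and $V_x(r)\le Cx_+^r/r!$. Thus $\log(\psi_x/a)$ has uniformly bounded variance under $V_x$. Termwise differentiation shows that $m$ is smooth.

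**Interpolation.** The function $u$ is analytic on $(0,\infty)$ and tends to $-1$ at infinity. It therefore has finitely many zeros in $X$, each of finite order. A smooth function vanishing at least to these orders at these points is $O(u)$ on $X$. Hermite interpolation now gives two facts.

- **(I1)** Every smooth function $g$ with values in a Hilbert space has the form $g(x)=\sum_{l\le d}v_lx^l+O(u(x))$.
- **(I2)** For every smooth real $g$ there is a finitely supported $h$ with $\langle\psi_x,h\rangle/b=g(x)+O(u(x))$.

For (I2), note that $\langle\psi_x,h\rangle$ is $e^{-x/2}$ times an arbitrary polynomial in $\sqrt x$.

### Patterns of a code with small discrimination error

**Lemma.** *For every smooth real $g$ there are $c,C>0$ and $s_0\ge2$ such that, for all $N$, all $\mu$ and all $s\ge s_0$,*

$$\int\exp\Big(cS_u+\frac{|S_g|}{s}\Big)d\mu\le Ce^{CN/s^2}\sqrt{\frac{s\,Q(\mu)}{b^N}}.\tag{S3}$$

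*Proof.* For $y\in\mathbb R$ and $s\ge2$, let $F(t)=\sqrt t\,e^{-|\frac12\log t-y|/s}$. Then $F(0+)=0$ and $|F'(t)|\le F(t)/t$, so $\int_0^\infty F'^2\,dt\le2s$. By Cauchy–Schwarz,

$$\int F(p_{\mathbf x}(\mathbf r))\,d\mu=\int_0^\infty F'(t)\,\mu\{p_{\mathbf x}(\mathbf r)>t\}\,dt\le\sqrt{2sQ_{\mathbf r}}.$$

Take a positive $\alpha\in\ell^2$, write $\alpha(\mathbf r)=\prod_i\alpha(r_i)$, and choose $y=\log\alpha(\mathbf r)+N\bar m$. Multiply by $\alpha(\mathbf r)$ and sum over a set $E$ of responses. A second use of Cauchy–Schwarz gives

$$\int\prod_i\langle\psi_{x_i},\alpha\rangle\;\mathrm E_{\mathbf x}\big[1_E\,e^{-|Y-N\bar m|/s}\big]\,d\mu\le\Big(2sQ(\mu)\sum_{\mathbf r\in E}\alpha(\mathbf r)^2\Big)^{1/2}.\tag{S4}$$

Here $Y=\sum_i\log(\psi_{x_i}(r_i)/\alpha(r_i))$. Under $\mathrm E_{\mathbf x}$, the $r_i$ are independent with laws proportional to $\alpha\psi_{x_i}$.

Let $E$ contain all responses and take $\alpha=a+h/s$, with $h$ from (I2). Since $h$ has finite support, $\alpha/a=1+O(1/s)$ uniformly, and $\alpha>0$ for large $s$. The summands of $Y$ have means $m(x_i)+O(1/s)$ and bounded variances. Jensen's inequality and $\sqrt N/s\le1+N/s^2$ give

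$$\mathrm E_{\mathbf x}\,e^{-|Y-N\bar m|/s}\ge\exp\big(-|S_m|/s-CN/s^2-C\big).$$

Next, $\langle a,h\rangle=b\bar g$, because $\int u\,dP=0$. Hence $\|\alpha\|^2=b\,(1+2\bar g/s+O(s^{-2}))$, and

$$\log\frac{\langle\psi_x,\alpha\rangle}{\|\alpha\|}=\tfrac12\log b+\log(1+u(x))+\frac{g(x)-\bar g}{s}+O\Big(\frac{u(x)}s+\frac1{s^2}\Big).$$

As $u$ is bounded, $\log(1+u)\ge2cu$. For large $s$, half of this absorbs the term $O(u/s)$. Substitution in eq. (S4) yields

$$\int\exp\Big(cS_u+\frac{S_g-|S_m|}{s}\Big)d\mu\le Ce^{CN/s^2}\sqrt{sQ(\mu)/b^N}.$$

Apply this to the four functions $\pm g\pm m$ and add the results. At each $\mathbf x$, one choice of signs gives $S_{\pm g\pm m}-|S_m|=|S_g|$. ∎

### Uniqueness and error of the optimal code (Theorem 1)

Every probability measure on $X^N$ is the distribution of a measurable function of $\theta$. The kernel in eq. (7) is continuous and $X^N$ is compact, so $Q$ attains its minimum.

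By eq. (7), $Q(\mu)$ is the squared $L^2$ norm of the function $(\mathbf r,t)\mapsto\mu\{p_{\mathbf x}(\mathbf r)>t\}$. This function is linear in $\mu$. It also determines $\mu$, since integration over $t$ gives all moments of the compactly supported measure $e^{-\sum_ix_i}d\mu$. Thus $Q$ is strictly convex and its minimizer is unique. Since $Q$ is permutation invariant, so is the minimizer.

The lower bound in eq. (2) is the Lemma with $g=0$ and $s=s_0\sqrt N$.

For the upper bound, the identity $\min(p,p')=\sqrt{pp'}\,e^{-|\log(p/p')|/2}$ gives

$$Q(P^{\otimes N})=b^N\,\mathrm E\,e^{-|Z_1+\dots+Z_N|}.$$

The $Z_i$ are independent copies of $\log(\psi_x(r)/\psi_y(r))$, where $(x,y,r)$ has law $b^{-1}\psi_x(r)\psi_y(r)\,dP(x)\,dP(y)$. They have finite third moments. Their variance is positive because $b<1$ prevents $P$ from being a point mass. By the Berry–Esseen theorem, their sum lies in any given unit interval with probability at most $C/\sqrt N$. Summing over unit intervals gives $Q(P^{\otimes N})\le Cb^N/\sqrt N$. ∎

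### Existence of the reconstruction pedestal (Theorem 2)

By Theorem 1, it suffices to treat a permutation-invariant $\mu$ with $Q(\mu)\le C\Gamma b^N/\sqrt N$. Constants may now depend on $\Gamma$.

**Step 1: splitting the noise.** Let $\varepsilon=e^{-x_+}/2$ and write

$$p_x=\varepsilon\delta_0+(1-\varepsilon)q_x.$$

Then $q_x$ is a probability distribution with $p_x/2\le q_x\le2p_x$. We can generate $\mathbf r$ by drawing $\mathbf y\sim\bigotimes_iq_{x_i}$ and then setting each coordinate to zero independently with probability $\varepsilon$. The divergences $\chi^2(q_x\|q_{x'})$ are uniformly bounded on $X$, since $\sum_rp_x^2/p_{x'}=e^{(x-x')^2/x'}$.

**Step 2: typical patterns.** Put $q=\int q_x\,dP$ and $q^{(\mathbf x)}=N^{-1}\sum_iq_{x_i}$. Because $q(r)\ge cx_-^r/r!$, the map $g(x)=q_x/\sqrt q$ is smooth with values in $\ell^2$. By (I1),

$$\chi^2(q^{(\mathbf x)}\|q)^{1/2}=\frac{\|S_g\|}{N}\le\frac CN\Big(S_u+\sum_{l\le d}|S_{x^l}|\Big).$$

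The Lemma with $s=s_0\sqrt N$ gives $\int S_u\,d\mu\le C$ and $\int|S_{x^l}|\,d\mu\le C\sqrt N$. By Markov's inequality, for a large enough constant $C_1$ the permutation-invariant set

$$\mathcal T=\{\mathbf x:\chi^2(q^{(\mathbf x)}\|q)\le C_1/N\}$$

has $\mu(\mathcal T)\ge7/8$.

**Step 3: comparison with a product measure.** Let $\Pi_{\mathbf x}$ be the permutation mixture of $q_{x_1},\dots,q_{x_N}$. For $\mathbf x\in\mathcal T$,

$$1+\chi^2\big((q^{(\mathbf x)})^{\otimes N}\|q^{\otimes N}\big)\le(1+C_1/N)^N\le e^{C_1}.$$

Together with eq. (8) and two applications of Cauchy–Schwarz, this gives, for every set $E$,

$$\Pi_{\mathbf x}(E)\le C\,(q^{(\mathbf x)})^{\otimes N}(E)^{1/2}\le C\,q^{\otimes N}(E)^{1/4}.$$

Since $\mu$ and $\mathcal T$ are permutation invariant,

$$\Pr(\mathbf x(\theta)\in\mathcal T,\ \mathbf y\in E)=\int_{\mathcal T}\Pi_{\mathbf x}(E)\,d\mu\le C\,q^{\otimes N}(E)^{1/4}.\tag{S5}$$

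No symmetry of the assignment $\theta\mapsto\mathbf x(\theta)$ is used here. Now define

$$\sigma_j(\mathbf y)=\Pr(\theta\in A_j,\ \mathbf x(\theta)\in\mathcal T,\ \mathbf y),\qquad E_j=\{\mathbf y:\sigma_j(\mathbf y)\ge q^{\otimes N}(\mathbf y)/16\}.$$

Each $\sigma_j$ has mass at least $1/8$, of which at most $1/16$ lies outside $E_j$. Eq. (S5) therefore implies $q^{\otimes N}(E_j)\ge c$.

**Step 4: overlap.** Let $\tilde{\mathbf y}$ be $\mathbf y$ with the coordinates selected for zeroing replaced by a blank symbol. Under the reference law $\mathbf y\sim q^{\otimes N}$, put $H_j=\Pr(\mathbf y\in E_j\mid\tilde{\mathbf y})$.

The response $\mathbf r$ is a function of $\tilde{\mathbf y}$, and applying a function cannot decrease overlap. Since $\sigma_j\ge1_{E_j}q^{\otimes N}/16$,

$$16\,\Omega(\nu_1,\nu_2)\ge\mathrm E\min(H_1,H_2)\ge\mathrm E\,H_1H_2=\Pr(\mathbf y\in E_1,\mathbf y'\in E_2),$$

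where $\mathbf y'$ resamples the blank coordinates from $q$. By eq. (9), the last probability is at least a positive constant. Eq. (S1) completes the proof. ∎

**Why symmetry is needed.** Divide the circle into $M=\lceil Ne^{NR}\rceil$ equal arcs and give them independent patterns drawn from $P^{\otimes N}$. The expected value of $Q$ is at most $1/M+Q(P^{\otimes N})\le Cb^N/\sqrt N$. The rate $R$ lies strictly below the mutual information between $x\sim P$ and $r\sim p_x$. The random coding theorem (4) thus shows that the expected MMSE tends to zero. By Markov's inequality, some codebook has both properties, up to constant factors.

### Limit on the reconstruction exponent (Theorem 3)

Let $\mu_j$ be the pattern distribution given $\theta\in A_j$. Since $\mu_j\le4\mu$, we have $Q(\mu_j)\le16Q(\mu)\le b^Ne^{o(N)}$.

**Step 1: a tilted response.** Apply the Lemma to $\mu_j$ with $g=m$ and fixed $s$. Jensen's inequality gives $\int|S_m|\,d\mu_j\le CN/s+o(N)$. As $s$ can be arbitrarily large, this integral is $o(N)$.

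Let $\Pr_j$ be the law under which $\mathbf x\sim\mu_j$ and $\mathbf r\sim V_{\mathbf x}=\bigotimes_iV_{x_i}$. Define $Y$ as in eq. (S4) with $\alpha=a$. By Chebyshev's inequality, $Y/N\to\bar m$ in probability. Since $u\ge0$,

$$\log\frac{V_{\mathbf x}(\mathbf r)}{p_{\mathbf x}(\mathbf r)}\le NR-Y=N\kappa+o(N)\quad\text{in probability}.\tag{S6}$$

Let $\rho=a^2/b$, a probability distribution. Eq. (S4) with $\alpha=a$ and $s=N$ gives

$$\Pr\nolimits_j\big(\mathbf r\in E,\ |Y-N\bar m|\le N\big)\le e^{o(N)}\rho^{\otimes N}(E)^{1/2}.\tag{S7}$$

**Step 2: enlarging the error sets.** Let $D_1=\{\nu_1\le\nu_2\}$ and let $D_2$ be its complement, so that $\Omega(\nu_1,\nu_2)=\nu_1(D_1)+\nu_2(D_2)$. Fix $0<\delta<1/2$. Let $D_j^+$ consist of the responses that can be moved into $D_j$ by zeroing at most $\delta N$ coordinates.

A response outside $D_1^+$ and a response outside $D_2^+$ differ in more than $\delta N$ coordinates. Otherwise, zeroing the coordinates where they differ would give a point in neither $D_1$ nor $D_2$. By concentration, the complement of $D_j^+$ has $\rho^{\otimes N}$-measure at most $e^{-\delta^2N/2}$ for at least one $j$.

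For this $j$, eq. (S7) gives $\Pr_j(\mathbf r\in D_j^+)=1-o(1)$. Changing measure with eq. (S6), we obtain for large $N$

$$\nu_j(D_j^+)\ge\tfrac18e^{-N(\kappa+\delta)}.$$

**Step 3: returning to the error sets.** A given set $J$ of neurons is silent with probability at least $e^{-x_+|J|}$, independently of the others. Hence the $p_{\mathbf x}$-probability that zeroing $J$ moves the response into $D_j$ is at most $e^{x_+|J|}p_{\mathbf x}(D_j)$. Summing over $|J|\le\delta N$ and averaging over $\mathbf x$ gives

$$\nu_j(D_j^+)\le e^{N(H(\delta)+\delta x_+)}\,\nu_j(D_j),$$

where $H$ is the binary entropy. Letting $\delta\to0$ in eq. (S1) proves eq. (4).

**Step 4: $\kappa\le1/2$.** On the support of $P$ we have $u=0$, so $\kappa=\int\mathrm{KL}(V_x\|p_x)\,dP(x)$. The identity $\psi_xpsi_y=K(x,y)\,p_{\sqrt{xy}}$, with $psi_y:=\psi_y$, expresses $V_x$ there as a mixture of Poisson laws with weights $K(x,y)\,dP(y)/b$. By convexity,

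$$\kappa\le\frac1b\iint K(x,y)\Big[\tfrac12\sqrt{xy}\log\frac yx-\sqrt{xy}+x\Big]dP\,dP=-\frac1b\iint K\log K\,dP\,dP,$$

where the equality follows by symmetrizing in $x$ and $y$. The right side is $-b'(1)/b(1)$ for $b(t)=\iint K^t\,dP\,dP$. The function

$$\sqrt t\,b(t)=\frac1{\sqrt{2\pi}}\int\Big|\int e^{i\omega\sqrt x}\,dP(x)\Big|^2e^{-\omega^2/(2t)}\,d\omega$$

is nondecreasing, so $-b'(1)/b(1)\le1/2$.

**Step 5: short decoding times.** Suppose $\Lambda\le4$ and give mass $1/2$ to each of $x_\pm$. Let $z$ be $\sqrt x$ measured from the midpoint of $[\sqrt{x_-},\sqrt{x_+}]$. Then $\int K(x,y)\,dP(y)$ is proportional to $e^{-z^2/2}\cosh(z\sqrt\Lambda/2)$. This function is even and log-concave, so its minimum on the interval is at the endpoints. By convexity of the quadratic form, this $P$ is a minimizer in eq. (1), and we use it in eq. (S2).

Write $\psi_{x_\pm}/a=1\pm v$. Then $1+\mathrm E_\rho v^2=1/b$, and

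$$\bar m=\tfrac12\mathrm E_\rho\big[(1+v)\log(1+v)+(1-v)\log(1-v)\big]\ge\tfrac12\mathrm E_\rho v^2=\tfrac12(e^R-1)\ge R/2.$$

Thus $\kappa\le R/2$.

**Step 6: comparison.** If $\Lambda\ge10$, place three equal masses at the endpoints and the midpoint in the coordinate $\sqrt x$. This shows

$$b\le\frac{3+4e^{-5/4}+2e^{-5}}9<0.463<e^{-3/4}.$$

Hence $2R/3>1/2\ge\kappa$.

Finally, divide the circle into $M=\lceil e^{NR/3}\rceil$ equal arcs with independent patterns from $P^{\otimes N}$, and decode to the midpoint of the most likely arc. By the union and Bhattacharyya bounds, the wrong arc is chosen with average probability at most $Mb^N$. Some codebook therefore has $\mathrm{MMSE}\le\pi^2(M^{-2}+Mb^N)\le Ce^{-2NR/3}$. ∎

### Bell-shaped tuning functions (Theorem 4)

Put $B=2G(1/2)=\int(\sqrt\xi-\sqrt{x_-})^2dt$. The function $G$ is strictly concave, with $G(0)=G(1)=0$. Thus $G(s)\le sB$ for $s\ge1/2$. The expression maximized in eq. (6) is then at most $2-1/s<1$ for $s<1$, and it equals zero at $s=1$. By continuity, $0\le\beta<1$.

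For fixed $k$, the population vector $\sum_lr_le^{i\phi_l}$ has mean $c_kNe^{i\theta}+O(1)$, with $c_k>0$, and variance $O(N)$. Its argument therefore has mean squared error $O(1/N)$.

**Step 1: the optimal width.** Set $w=2/\sqrt k$ and $n=Nw/(2\pi)$. In the variable $t=(\theta-\phi_i)/w$, the neurons have spacing $1/n$ and profile $\cos^{2k}(t/\sqrt k)$. For $|t|\le\pi/w$, this profile is at most $e^{-t^2}$, and its derivative is at most $2|t|e^{-t^2/2}$ in modulus. As $k\to\infty$, the profile and its derivative converge uniformly to $e^{-t^2}$ and its derivative.

Let $D=\frac12\sum_i\big(\sqrt{x_i(\theta)}-\sqrt{x_i(\theta+\Delta)}\big)^2$. The Bhattacharyya bounds read

$$\tfrac14e^{-2D}\le\mathrm{MDE}\le\tfrac12e^{-D}.\tag{S8}$$

For $n\ge1$, the derivative bound gives $D\le Cn\Delta^2/w^2$. Consequently

$$\mathrm{IMDE}\ge c\sqrt n/N.\tag{S9}$$

Now suppose $n/\log N\to\gamma\in(1/B,\infty)$, and choose $\delta>0$ with $\gamma(B-\delta)>1$. The sums defining $D$ are Riemann sums with Gaussian tails. For a large fixed $t_0$, they give the following bounds uniformly in $\theta$ once $N$ is large.

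- For $wt_0\le\Delta\le\pi$, we have $D\ge n(B-\delta)$. This range contributes $o(1/N)$ to the IMDE.
- For $\Delta=wt$ with $0<t\le t_0$, the ratio $D/(nt^2)$ converges uniformly to $\frac1{2t^2}\int(\sqrt{\xi(\tau)}-\sqrt{\xi(\tau+t)})^2d\tau$, which is bounded away from zero. Writing $\Delta=vw/\sqrt n$, we get $\mathrm{MDE}\le e^{-cv^2}$ in this range.

For fixed $v$, the log-likelihood ratio is affine in the independent counts, with coefficients $O(n^{-1/2})$. By the central limit theorem, its laws under the two stimuli tend to $\mathcal N(\pm\iota v^2/2,\iota v^2)$, where $\iota=\int\xi'^2/\xi$. The MDE thus tends to $\Psi(-v\sqrt\iota/2)$, with $\Psi$ the standard normal distribution function. Dominated convergence gives

$$\mathrm{IMDE}=(c_0+o(1))\sqrt n/N,\tag{S10}$$

where $c_0>0$ does not depend on $\gamma$.

By eqs. (S9) and (S10), the optimal $n$ is $O(\log N)$. Every limit point $\gamma$ of the optimal $n/\log N$ satisfies $\gamma\le1/B$, since otherwise a value between $1/B$ and $\gamma$ would do better. It suffices to bound the MMSE along a subsequence with such a limit.

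If $\gamma=0$, use the bound $D\le C(n+1)$, which holds for all pairs of stimuli. Pairing $\theta\in A_1$ with $\theta+\pi$ in eq. (S8) gives $\Omega(\nu_1,\nu_2)\ge N^{-o(1)}$, as required. Assume from now on that $\gamma>0$.

**Step 2: many alternatives.** The function $I(s)=G(s)-sG'(s)$ is positive and increasing for $s>0$. Strict concavity gives $0=G(1)<G(\frac12)+\frac12G'(\frac12)$, so $I(1/2)<B$. Let $s$ be the largest number in $(1/2,1]$ with $\gamma I(s)\le1$. Choose a multiple $M$ of four with

$$M=N^{\gamma I(s)+o(1)},\qquad M\le N/\log^3N.$$

Condition on $\theta$ modulo $2\pi/M$. Since overlap is concave, a lower bound that is uniform in this offset also holds unconditionally. There remain $M$ equally likely stimuli, with $M/4$ in each arc.

For each stimulus, reset to $x_-$ the means of all neurons whose preferred stimulus is at least $\pi/M$ away. This changes the response law by at most $Nx_+e^{-(\pi/(Mw))^2}$ in total variation. As $Mw=O(\log^{-2}N)$, the change is smaller than every power of $N$.

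The stimuli now drive disjoint groups of neurons. Their likelihood ratios $L_1,\dots,L_M$ relative to the all-baseline population are independent under the baseline law. Under that law, Riemann summation gives $n^{-1}\log\mathrm E\,L_l^\sigma\to-G(\sigma)$ for every real $\sigma$, uniformly in $l$ and the offset. With $\ell=e^{-nG'(s)}$, the Gärtner–Ellis theorem gives

$$\Pr(L_l>\ell)=e^{-nI(s)+o(n)}\ge N^{-o(1)}/M.$$

Thus, with probability at least $N^{-o(1)}$, each arc contains a stimulus with $L_l>\ell$. The conditional overlap satisfies

$$\frac1M\,\mathrm E\min\Big(\sum_{A_1}L_l,\sum_{A_2}L_l\Big)\ge\frac\ell M\,N^{-o(1)}=N^{-\gamma(G'(s)+I(s))-o(1)}.$$

If $s=1$, then $G'(1)+I(1)=G(1)=0$. Otherwise $\gamma I(s)=1$, and $\gamma\le1/B$ gives

$$\gamma\big(G'(s)+I(s)\big)=\frac{\gamma G(s)-1+s}{s}\le\beta.$$

In both cases, eq. (S1) yields $\mathrm{MMSE}\ge N^{-\beta-o(1)}$. ∎
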